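# A Super-Quasi-Polynomial Lower Bound for Parametric Matroid Intersection

Claude

*Autonomous unpublished manuscript*

## Abstract

P. Carstensen has shown that a shortest path, and hence also a maximum weight intersection of two matroids on $n$ elements, can change $n^{\Omega(\log n)}$ times when the weights vary linearly with one parameter. In this paper explicit pairs of matroids are constructed for which the number of changes is $2^{2^{\Omega(\sqrt{\log n})}}$, which exceeds every quasi-polynomial. It follows that an algorithm which sees the weights only through polynomially many linear comparisons per round needs $2^{\Omega(\sqrt{\log n})}$ rounds in the worst case, even if both matroids are completely known to it. One matroid of each pair is a partition matroid. The other is not claimed to be representable.

Keywords: matroid intersection, parametric weights, optimal intersections, parallel lower bounds.

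## 1. Introduction

Let two matroids be given on a set of $n$ elements, and call a set that is independent in both an "intersection". Krogdahl [11] justified Lawler's algorithm for maximum weight intersections by combinatorial arguments, and proved that the best weight is a concave function of the cardinality. Concavity means that the successive intersections found by the algorithm are optimal for the weights $w+\lambda$, as the constant $\lambda$ increases. We ask how long the sequence of optima can be when the weights move in an arbitrary direction, that is, how many linear pieces the function

$$F(\lambda)=\max\{\,w_0(I)+\lambda w_1(I) : I \text{ is an intersection}\,\}$$

can have.

For one matroid the worst case is $\Theta(n^{4/3})$, by Dey [5] and Eppstein [6]. For shortest paths, on which the intersection algorithm is built, it is $n^{\Theta(\log n)}$, by Gusfield [8] and Carstensen [3]; see also [7, 14]. The lower bound carries over to bipartite matching, as discussed by Hrubeš and Yehudayoff [9], and it is the best earlier lower bound we know of for two matroids. The exponential examples for minimum cost flows [4] use exponentially large capacities, and do not give small matroids.

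We shall see that Gusfield's bound does not extend to two matroids, and that no other quasi-polynomial bound can replace it. The function $F$ can have $2^{2^{\varepsilon\sqrt{\log n}}}$ pieces, for an absolute constant $\varepsilon>0$ (Theorem 9). By an argument of the kind introduced by Mulmuley [13], no method that only adds and compares weights can then solve the weighted intersection problem with polynomial work in polylogarithmically many rounds (Theorem 10). We prove no upper bound, and no new lower bound for bipartite matching or for representable matroids.

Like Carstensen's construction, ours determines the digits of $\lambda$ successively. A network receives many copies of the leading digits and returns fewer copies of a longer string of digits. When such networks are joined in series their losses multiply, and this is what limits the number of digits. The main step, Theorem 7, halves any sufficiently large loss at a moderate cost in size.

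Logarithms are to base 2. The constants in $O(\cdot)$ are absolute, and no effort is made to keep them small.

## 2. Some Matroids Defined by a Code

Throughout, $H\ge 2$ is a power of two and $\Lambda=\{0,1,\dots,2^H-1\}$. For $\lambda\in\Lambda$, written with $H$ binary digits, $\lambda[i]$ is the number obtained by keeping the $i$ leading digits and replacing the others by zeros. Thus $\lambda[0]=0$ and $\lambda[H]=\lambda$.

There are binary codes of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time [10, 15]. After padding, this gives an integer constant $\alpha$ with the following property. For every $H$, the members of $\Lambda$ can be encoded as words of $k=\alpha H$ bits, and recovered after any $2H$ errors, both in time polynomial in $H$.

Put $A=\{1,\dots,k\}\times\{0,1\}$. For $x\in\Lambda$, let $C(x)\subseteq A$ consist of the pairs (position, bit in that position) of the code word of $x$. Then

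$$|A|=2k,\qquad |C(x)|=k,\qquad |C(x)\cap C(y)|\le k-2H\quad (x\ne y).$$

The incidence vector of $C(x)$ is denoted $\chi_x$.

The following matroids are elementary split matroids in the sense of [2]. The idea of prescribing ranks freely on a family of well separated sets is also found in Balcan and Harvey [1]. We include the short proof.

**Theorem 1.** Let $h:\Lambda\to\{0,\dots,H\}$ be any function. The sets $I\subseteq A$ with

$$|I|\le k\qquad\text{and}\qquad |I\cap C(x)|\le k-h(x)\ \text{ for all }x\in\Lambda$$

are the independent sets of a matroid $M_h$, in which $C(x)$ has rank $k-h(x)$. Independence can be tested in time polynomial in $H$, with at most one evaluation of $h$.

**Proof.** The family contains the empty set and is closed under subsets. Call $x$ "tight" for a member $I$ if $|I\cap C(x)|=k-h(x)$. If two numbers are tight, then $|I|\ge 2(k-H)-(k-2H)=k$.

Let $I$ and $J$ be members with $|I|<|J|$. At most one number is tight for $I$. If none is, any element of $J-I$ can be added to $I$. If $x$ is tight, then $|J-C(x)|>|I-C(x)|$, and an element of $J-I$ outside $C(x)$ can be added. So $M_h$ is a matroid.

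A subset of $C(x)$ with $k-h(x)$ elements meets each other $C(y)$ in at most $k-2H$ elements. It is therefore independent, and this gives the rank.

Finally, suppose that $|I|\le k$ and that the condition for $x$ fails. Then both $C(x)-I$ and $I-C(x)$ have fewer than $H$ elements. The word which has a one in position $t$ exactly when $(t,1)\in I$ is thus within distance $2H$ of the code word of $x$. It suffices to decode this word and check the condition for the number found. ∎

## 3. Networks and Their Intersections

It is convenient to build flow problems first and turn them into pairs of matroids afterwards. The flow problems are special polymatroidal networks [12].

A "network" is a finite directed graph, with parallel arcs and loops allowed. Each arc $e$ has an interval $[l_e,u_e]$ of integers, possibly including negative ones. The cost of a value $t$ on the arc is $\psi_e(t)+\lambda\gamma_e t$, where $\psi_e$ is convex and integer valued and $\gamma_e$ is an integer. An arc has cost zero unless a cost is mentioned. Some nodes are "matroid nodes". At such a node all entering arcs have the interval $[0,1]$, and a matroid is given on these arcs.

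A "flow" gives each arc an integer in its interval, so that at each matroid node the entering arcs of value one form an independent set. It is a "circulation" if the net outflow is zero at every node.

The "size" of a network is its number of nodes plus $\sum_e(1+|l_e|+|u_e|)$. Its "length" is the largest number of bits in any $\psi_e(t)$ or $\gamma_e$.

**Theorem 2.** Let a network of size $s$ and length $L$ have a circulation. Then there are a red matroid and a blue partition matroid on at most $2s$ elements, and integer weights $w_0,w_1$ of $O(L+H+\log s)$ bits, with the following property. Each largest intersection determines a circulation, independently of $\lambda$. For every $\lambda\in\Lambda$, each intersection of maximum weight for $w_0+\lambda w_1$ is a largest one, and its circulation is a cheapest one.

**Proof.** For each arc $e$ and each integer $t$ with $l_e<t\le u_e$, make a "plus element" at the head of $e$ and a "minus element" at its tail. Let $U$ be the number of these pairs. A set is independent in the blue matroid if it has at most one element of each pair.

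For a node $v$ put

$$b_v=\sum_{e\text{ leaving }v}u_e-\sum_{e\text{ entering }v}l_e .$$

These numbers have sum $U$, and they are nonnegative because a circulation exists. A set is independent in the red matroid if it has at most $b_v$ elements at each node $v$, and if its plus elements at each matroid node correspond to an independent set of arcs. This is a direct sum of truncations of matroids.

Let $I$ have exactly one element of each pair, and let $f_e$ be $l_e$ plus the number of plus elements of $e$ in $I$. The number of elements of $I$ at $v$ is $b_v$ plus the net inflow of $f$ at $v$. Since the net inflows have sum zero, $I$ is independent in the red matroid exactly when $f$ is a circulation. Every circulation arises in this way.

Give the plus element for $(e,t)$ the weight $-(\psi_e(t)-\psi_e(t-1))-\lambda\gamma_e$, and give the minus elements weight zero. By convexity, the greatest weight of a set $I$ determining a given $f$ is minus the cost of $f$, plus a term that does not depend on $f$. Finally add to all weights an integer which exceeds the sum of their absolute values for every $\lambda\in\Lambda$. Every maximum weight intersection then has $U$ elements. ∎

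We shall often give the costs on one set of arcs "priority" over those on a second set. If the second set lies in a network of size $s$ and has length $L$, its total cost is at most $2^{L+H}s$ in absolute value for all $\lambda\in\Lambda$. We multiply the costs of the first set by $2^{L+H+2}s$. For $\lambda\in\Lambda$, a cheapest flow then minimizes the first cost and, subject to this, the second. The resulting length is at most the sum of the two lengths plus $O(H+\log s)$.

## 4. Relays

Consider a network with distinct "terminals", none of them a matroid node: one "ground", and one "input node" and one "output node" for each $a\in A$. A flow has "input" $z\in\mathbb Z^A$ if the net outflow is $z_a$ at input node $a$, and zero at all nodes that are not terminals. Its "output" is the vector of net inflows at the output nodes. Nothing is required at the ground.

Let $\mu$ and $\rho$ be positive integers. The network is an "$(i,j)$-relay" with "strength" $\mu$ and "loss" $\rho$ if the following holds for every $\lambda\in\Lambda$:

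> There is a flow with input $\rho\mu\,\chi_{\lambda[i]}$, and every cheapest flow with this input has output $\mu\,\chi_{\lambda[j]}$.

Since the arcs must be able to carry the input, the size of a relay is at least $k\rho\mu$.

**Theorem 3.**

A: From an $(i,j)$-relay with strength $\mu$, loss $\rho$ and size $s$ we can make, for any positive integer $q$, an $(i,j)$-relay with strength $q\mu$, loss $\rho$ and size $O(qs)$.

B: From an $(i,j)$-relay and a $(j,j')$-relay, both with strength $\mu$, loss $\rho$ and size at most $s$, we can make an $(i,j')$-relay with strength $\mu$, loss $\rho^2$ and size $O(\rho s)$.

**Proof.** For part A take $q$ copies, identify their grounds, and identify corresponding output nodes. Add new input nodes, each joined to the corresponding input node of every copy by an arc with interval $[0,\rho\mu]$. The input $q\rho\mu\chi_{\lambda[i]}$ forces the input $\rho\mu\chi_{\lambda[i]}$ on each copy, and the copies are then optimized independently.

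For part B, raise the strength of the first relay to $\rho\mu$ by part A. Identify its output nodes with the input nodes of the second relay, identify the grounds, and give the first relay priority. Every cheapest flow of the first relay has output $\rho\mu\chi_{\lambda[j]}$, and can therefore be continued through the second. So a cheapest flow of the whole network consists of such a flow followed by a cheapest flow of the second relay. Its output is $\mu\chi_{\lambda[j']}$. ∎

## 5. Supplies That Depend on the Input

An "$(i,j)$-scheme" of strength $\mu$ is a network with a ground and output nodes, but without input nodes. Instead, each node $v$ that is not a terminal has an integer "supply" $\sigma_v(x)$ for every number $x$ of the form $\lambda[i]$. We require, for every $\lambda\in\Lambda$, that there is a flow with net outflow $\sigma_v(\lambda[i])$ at each such node $v$, and that every cheapest such flow has output $\mu\chi_{\lambda[j]}$.

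The scheme has integer "bounds" $\beta_v$ if $|\sigma_v(x)|\le\beta_v$ for all $x$. At matroid nodes the bound must be zero.

The next theorem is the only place where matroid nodes are created. It says that the input needed to produce a supply depends on the magnitude of that supply, and not on how complicated a function of $x$ it is.

**Theorem 4.** Let an $(i,j)$-scheme have strength $\mu$, size $s$ and bounds $\beta_v$, and let $\rho$ be a positive integer with

$$\rho\mu\ \ge\ \sum_v\lceil 2\beta_v/H\rceil .$$

Then there is an $(i,j)$-relay with strength $\mu$, loss $\rho$ and size $s+O(k\rho\mu)$.

**Proof.** Add input nodes to the scheme. A "decoder" for a function $h$, with a node $v$ as its target, is built as follows. It has one node for each $a\in A$, and one matroid node carrying $M_h$. The node for $a$ has three arcs, all with interval $[0,1]$:

- an arc from input node $a$;
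- an arc to the matroid node, where it represents $a$;
- an "overflow arc" to $v$, with cost one per unit.

An arc with interval $[0,k]$ leads from the matroid node to the ground. If the decoder receives $\chi_x$, then by Theorem 1 its least possible total overflow is $k-(k-h(x))=h(x)$.

For each $v$ with $\beta_v>0$, write $\sigma_v+\beta_v$ as a sum of $\lceil 2\beta_v/H\rceil$ functions with values in $\{0,\dots,H\}$, filling them in order. Extend these functions by zero to the rest of $\Lambda$, and attach a decoder with target $v$ for each of them. Also add an arc from $v$ to the ground with the fixed value $\beta_v$. Bring the number of decoders up to exactly $\rho\mu$ by adding decoders for $h=0$ with the ground as target. Give the overflow costs priority over the costs of the scheme.

Let $x=\lambda[i]$. Each input node has exactly $\rho\mu$ arcs, so the input $\rho\mu\chi_x$ delivers $\chi_x$ to every decoder. If all decoders have their least overflow, the new arcs bring a net amount $\sigma_v(x)$ to each $v$. The scheme has a flow with these supplies, so all the least overflows can be attained together. The flows attaining them restrict to exactly the flows of the scheme with supplies $\sigma_v(x)$. Every cheapest flow therefore has output $\mu\chi_{\lambda[j]}$.

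Each decoder has size $O(k)$, and $\sum_v 2\beta_v\le H\rho\mu$. This gives the bound on the size. ∎

## 6. Finding One More Digit

**Theorem 5.** For $0\le i<H$ and every integer $\rho\ge 4k(H+2)$ there is an $(i,i+1)$-relay with strength $1$, loss $\rho$ and size $O(k\rho)$.

**Proof.** We construct a scheme. Let $z(x)$ be any integer between $0$ and $2^H$, with binary digits $z_0,\dots,z_H$, and put $z_{-1}=z_{H+1}=0$. Form a path from the ground through new nodes $v_0,\dots,v_{H+1}$ to an output node. Its first and last arcs have the interval $[0,1]$. The arc from $v_q$ to $v_{q+1}$ has the interval $[0,2]$ and the cost $2^{q+1}\max(0,t-1)$. The supply at $v_q$ is $z_q-z_{q-1}$.

If the first arc carries $y\in\{0,1\}$, then the arc from $v_q$ to $v_{q+1}$ carries $y+z_q$, and the last arc carries $y$. The total cost is $2z(x)y$.

Let $\theta(x)$ be an integer between $0$ and $2^H$. We use the path in two ways.

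- Take $z=\theta$ and give the first arc the cost $-(2\lambda+1)y$. The total cost is $(2\theta-2\lambda-1)y$, so a cheapest flow has $y=1$ exactly when $\lambda\ge\theta$.
- Take $z=2^H-\theta$ and give the first arc the cost $(2\lambda+1-2^{H+1})y$. The total cost is $(2\lambda+1-2\theta)y$, so a cheapest flow has $y=1$ exactly when $\lambda<\theta$.

Now let $x=\lambda[i]$ and $x'=x+2^{H-i-1}$. Then $\lambda[i+1]$ is $x'$ if $\lambda\ge x'$, and is $x$ otherwise. Lead one path of each kind to each output node $a$. On the first take $\theta=x'$ if $a\in C(x')$, and $\theta=2^H$ if not. On the second take $\theta=x'$ if $a\in C(x)$, and $\theta=0$ if not. The output is $\chi_{\lambda[i+1]}$.

There are $4k(H+2)$ nodes with supplies, each with bound $1$, so Theorem 4 applies. ∎

## 7. The Web and Its Standard Flow

This section describes a flow which shows the set $C(x)$ strongly in many places, while only a small net amount is supplied at each place. Put

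$$D=192\alpha,\qquad r=D^2,\qquad N=(2k)^r .$$

Thus $r$ is an even constant and $N=H^{O(1)}$. Let $\kappa$ be a positive integer.

The members of $A^r$ are called "cells". The "web" has a node $(c,a)$, called a "port" of $c$, for every cell $c$ and every $a\in A$. Suppose that two cells $c$ and $c'$ differ in exactly one position, where $c$ has $a$ and $c'$ has $a'$. Then the ports $(c,a')$ and $(c',a)$ are joined by one arc, directed arbitrarily, with interval $[-2\kappa D,2\kappa D]$ and cost $t^2$. So the port $(c,a)$ has one arc for each position in which $c$ does not have $a$. That arc leads to the cell obtained by writing $a$ in the position.

For integers $\ell$ define

$$\varphi(\ell)=\kappa\max\bigl(0,\;2D-|\ell-r/2|\bigr),\qquad p(\ell)=2\sum_{0\le q<\ell}\varphi(q).$$

Now fix $x\in\Lambda$. The "level" $\ell(c)$ of a cell is the number of its positions that hold a member of $C(x)$. The cell is "central" if $|\ell(c)-r/2|\le D$. The "standard flow" gives an arc from a port of $c$ to a port of $c'$ the value

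$$t^*=\tfrac12\bigl(p(\ell(c))-p(\ell(c'))\bigr).$$

In other words, an arc between the levels $\ell+1$ and $\ell$ carries $\varphi(\ell)$ units downwards, and an arc within one level carries nothing. Let $J(c,a)$ be the net inflow at the port $(c,a)$ in the standard flow, and put $J(c)=\sum_aJ(c,a)$.

**Theorem 6.** For every $x\in\Lambda$:

A: at least half of the cells are central;

B: if $c$ is central, then $J(c,a)\ge\kappa D^3/4$ for $a\in C(x)$, and $J(c,a)\le0$ for $a\notin C(x)$;

C: every cell satisfies $|J(c)|\le 3k\kappa D^2$.

**Proof.** The set $C(x)$ is exactly half of $A$. The level of a random cell therefore has mean $r/2$ and variance $D^2/4$, and part A follows from Chebyshev's inequality.

Let $c$ have level $\ell$. Writing a member of $C(x)$ into $c$ raises the level for $r-\ell$ of the positions, and leaves it unchanged for the others. Writing a nonmember lowers the level for $\ell$ of the positions, and leaves it unchanged for the others. Hence

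$$J(c,a)=\begin{cases}(r-\ell)\varphi(\ell)&\text{if }a\in C(x),\\ -\ell\,\varphi(\ell-1)&\text{if }a\notin C(x).\end{cases}$$

For a central cell we have $\varphi(\ell)\ge\kappa D$ and $r-\ell\ge r/2-D\ge r/4$. This proves part B.

Each of the two cases holds at $k$ ports, so

$$J(c)/k=(r-2\ell)\varphi(\ell)+\ell\bigl(\varphi(\ell)-\varphi(\ell-1)\bigr).$$

With $\delta=|\ell-r/2|$, the first term has absolute value $2\kappa\delta\max(0,2D-\delta)\le2\kappa D^2$. The second has absolute value at most $r\kappa=\kappa D^2$. This proves part C. ∎

The signal at a port of a central cell is thus of order $\kappa D^3$, while the imbalance per port is of order $\kappa D^2$ only. Theorem 4 lets us pay for the imbalance alone.

## 8. Halving the Loss

We place a copy of a given relay in every cell, and let the web provide its input. The outputs must be collected without disturbing the standard flow. For this purpose, flow leaving a cell $c$ will be charged exactly $p(\ell(c))$ per unit.

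**Theorem 7.** Let an $(i,j)$-relay have size $s$, a strength $\mu$ divisible by $H$, and an even loss $\rho\ge120\alpha r$. Then there is an $(i,j)$-relay with strength $N\mu/2$, loss $\rho/2$ and size $O(Ns)$.

**Proof.** We construct a scheme of strength $N\mu/2$ and apply Theorem 4.

*The network.* Take the web with $\kappa=\lceil4\rho\mu/D^3\rceil$, and put $Z=2\kappa Dr+\rho\mu$. For each cell $c$ take a copy of the given relay, with its own ground $g_c$. The terminals of the copies are not terminals of the scheme. The scheme gets new output nodes and a new, isolated ground.

For each $a\in A$ add a "collector" node, with an arc of interval $[0,N\mu]$ to the new output node $a$. For each $c$ and $a$ add a node $v(c,a)$ and the following arcs:

- an arc from the port $(c,a)$ to input node $a$ of the copy, with interval $[0,\rho\mu]$;
- a "spill arc" from the port $(c,a)$ to $g_c$, with interval $[-Z,Z]$ and cost $|t|$;
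- a spill arc from output node $a$ of the copy to $g_c$, with interval $[0,\mu]$ and cost $t$;
- an "exit arc" from output node $a$ of the copy to $v(c,a)$, with interval $[0,\mu]$;
- a "toll arc" from $v(c,a)$ to collector $a$, with interval $[0,(r+1)\mu]$.

The cost of a toll arc is zero at $0$, and has slope $p(\ell)$ between $\ell\mu$ and $(\ell+1)\mu$, for $\ell=0,\dots,r$. It is convex because $p$ is nondecreasing.

The web arcs and toll arcs together have first priority, the spill arcs second, and the arcs of the copies third.

*The supplies.* Given $x$, call the lexicographically first $N/2$ central cells "active". They exist by Theorem 6A. The supplies are:

| Node | $c$ active | $c$ not active |
|---|---|---|
| $g_c$ | $k\mu-J(c)$ | $-J(c)$ |
| $v(c,a)$ | $\ell(c)\mu$ | $(r+1)\mu$ |

The supply at collector $a$ is minus the sum of the supplies at the nodes $v(c,a)$. All other supplies are zero.

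Fix $\lambda\in\Lambda$, and put $x=\lambda[i]$ and $x'=\lambda[j]$. In any flow with these supplies, let $y(c,a)$ be the value on the exit arc. The output at $a$ is $\sum_c y(c,a)$. If $c$ is not active, its toll arcs are filled by the supplies, and so $y(c,a)=0$.

*A flow exists.* Define $f^*$ as follows. The web carries its standard flow. Every copy carries a cheapest flow with input $\rho\mu\chi_x$, and hence with output $\mu\chi_{x'}$. The spill arc at the port $(c,a)$ carries $J(c,a)-\rho\mu\chi_x(a)$, which lies in $[-Z,Z]$. The output of a copy leaves by the exit arcs if its cell is active, and by the spill arcs otherwise. The toll arcs and collector arcs carry what conservation demands, and these values lie in their intervals.

It remains to check the nodes $g_c$. The net inflow at $g_c$ is $k\rho\mu-k\mu$ from the copy, $J(c)-k\rho\mu$ from the ports, and a further $k\mu$ if $c$ is not active. The total is minus the supply, as required.

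*The first priority.* Consider any flow with the given supplies. Below, "constant" means independent of this flow. For an active cell the toll arc carries $\ell(c)\mu+y(c,a)$, so its cost is a constant plus $p(\ell(c))\,y(c,a)$. The same expression is valid for the other cells, where $y(c,a)=0$.

Add the conservation equations at the ports of $c$ and at all nodes of its copy. This shows that $\sum_ay(c,a)$ equals the supply at $g_c$ plus the net amount that the ports of $c$ receive from the web. The total toll is therefore a constant plus

$$\sum_e t_e\bigl(p(\ell(c'_e))-p(\ell(c_e))\bigr)=-2\sum_e t_et_e^* .$$

Here the sum is over the web arcs, and the arc $e$ goes from a port of $c_e$ to a port of $c'_e$ and carries $t_e$. Adding the costs $t_e^2$, we find that the cost of first priority is a constant plus

$$\sum_e(t_e-t_e^*)^2 .$$

Since $f^*$ exists, the flows minimizing this cost are exactly those that are standard on the web.

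*The other priorities.* Once the web is fixed, the flows within different cells, including their exit and toll arcs, can be chosen independently. Indeed, the collector arcs can carry every possible sum of exit values. A cheapest flow thus minimizes, in each cell separately, first the spill cost and then the cost of the copy.

Let $c$ be active, and let $z\in[0,\rho\mu]^A$ be the input of its copy. The spill cost is $\sum_a|J(c,a)-z_a|$ plus the amount spilled at the output nodes. By Theorem 6B and the choice of $\kappa$, we have $J(c,a)\ge\rho\mu$ for $a\in C(x)$, and $J(c,a)\le0$ otherwise. So the spill cost is at least that of $f^*$, with equality only if $z=\rho\mu\chi_x$ and nothing is spilled at the output nodes.

Comparing again with $f^*$, we see that the copy must carry a cheapest flow with this input. Hence $y(c,a)=\mu\chi_{x'}(a)$. There are $N/2$ active cells, so the output is $(N\mu/2)\chi_{x'}$. We have obtained an $(i,j)$-scheme.

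*The loss.* We may use the bound $3k\kappa r+k\mu$ at each of the $N$ nodes $g_c$, by Theorem 6C. We use $(r+1)\mu$ at each of the $2kN$ nodes $v(c,a)$, and $N(r+1)\mu$ at each of the $2k$ collectors. All these bounds are divisible by $H$. Since $k=\alpha H$ and $\kappa\le4\rho\mu/D^3+1$,

$$\begin{aligned}
\sum_v\lceil2\beta_v/H\rceil&=N\bigl(6\alpha\kappa r+2\alpha\mu+8\alpha(r+1)\mu\bigr)\\
&\le N\mu\Bigl(\frac{24\alpha\rho}{D}+15\alpha r\Bigr)\\
&\le N\mu\Bigl(\frac\rho8+\frac\rho8\Bigr)=\frac{\rho}{2}\cdot\frac{N\mu}{2}.
\end{aligned}$$

Theorem 4 now gives a relay with strength $N\mu/2$ and loss $\rho/2$.

Finally, $r$ is constant and $\kappa\le\rho\mu$, so the size is $O(N(s+k\rho\mu))$. This is $O(Ns)$, because $s\ge k\rho\mu$. ∎

## 9. The Number of Optimal Intersections

**Theorem 8.** There is a $(0,H)$-relay of size $H^{O(\log H)}$ and length $O(H^3)$.

**Proof.** Fix a constant power of two $\rho^*\ge60\alpha r$. Theorem 7 can halve any loss that is a power of two greater than $\rho^*$, and it keeps the strength divisible by $H$.

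We prove the following by induction on $q=0,\dots,\log H$. There is a multiple $\mu_q$ of $H$ such that, for every $i$ with $0\le i\le H-2^q$, there is an $(i,i+2^q)$-relay with strength $\mu_q$ and loss $\rho^*$.

For $q=0$, apply Theorem 5 with the least power of two $\rho\ge\max(\rho^*,4k(H+2))$. Raise the strength to $H$ by Theorem 3A. Since $\rho=O(H^2)$, the loss is brought down to $\rho^*$ by $O(\log H)$ applications of Theorem 7.

To pass from $q$ to $q+1$, join an $(i,i+2^q)$-relay and an $(i+2^q,i+2^{q+1})$-relay by Theorem 3B. The loss becomes $(\rho^*)^2$, and $\log\rho^*$ applications of Theorem 7 restore it to $\rho^*$. In both cases the resulting strength does not depend on $i$.

Altogether $O(\log H)$ operations are performed in succession. We start from size $O(H^3)$, and each operation multiplies the bound on the size by $H^{O(1)}$. All sizes are therefore $H^{O(\log H)}$, and their logarithms are $O(H)$.

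The relays of Theorem 5 have length $O(H)$. An application of Theorem 7 introduces a constant number of priorities, with costs of $O(H)$ bits, and so adds $O(H)$ to the length. Theorem 3A does not change the length. Theorem 3B at most doubles it and adds $O(H)$, and is used $\log H$ times in succession. The final length is $O(H^2\log H)$. ∎

We can now prove the main result.

**Theorem 9.** There is a constant $\varepsilon>0$ such that, for every sufficiently large $n$, there are an integer $H\ge2^{\varepsilon\sqrt{\log n}}$, two matroids on $n$ elements, and integer weights $w_0,w_1$ with the following properties.

A: No intersection has maximum weight for $w_0+\lambda w_1$ at two different values $\lambda\in\{0,\dots,2^H-1\}$.

B: The maximum weight $F(\lambda)$ has at least $2^H$ linear pieces.

C: One of the matroids is a partition matroid, and the weights have $2^{O(\sqrt{\log n})}$ bits. The weights can be computed, and independence in either matroid tested, in time polynomial in $n$.

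**Proof.** Take the relay of Theorem 8. Its required input $\rho\mu\chi_0$ does not depend on $\lambda$. Deliver this input from the ground through arcs with fixed values, and identify the output nodes with the ground. The circulations of the resulting network are the flows of the relay with that input. A circulation that is cheapest at $\lambda\in\Lambda$ has output $\mu\chi_\lambda$ when read as a flow of the relay. Hence no circulation is cheapest at two members of $\Lambda$.

Theorem 2 now gives two matroids satisfying part A, on at most $2^{K(\log H)^2}$ elements, where $K$ is a constant. Given $n$, choose the largest power of two $H$ for which this bound is at most $n$. Then

$$\sqrt{(\log n)/K}-1<\log H\le\sqrt{(\log n)/K}.$$

Fill up to $n$ elements with elements of weight zero that are loops in the red matroid.

The function $F$ is convex and piecewise linear. If it were linear on $[\lambda,\lambda+1]$, an intersection optimal at the midpoint would be optimal at both ends. By part A there is thus a breakpoint strictly between any two consecutive members of $\Lambda$. This proves part B.

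The weights have $O(H^3)$ bits. Every step of the construction takes time polynomial in $H$ and in the size of the network produced. Each supply in Theorems 5 and 7 can be computed from $x$ in time polynomial in $H$, if necessary by going through all $N$ cells. The same is then true of the function $h$ of each decoder, and Theorem 1 gives the test for independence. ∎

In geometric terms, the convex hull of the intersections has at least $2^H$ vertices in its projection to the plane by $(w_0,w_1)$.

## 10. A Lower Bound for Intersection Algorithms

We conclude with a consequence for algorithms. A "comparison algorithm" is designed for one fixed pair of matroids, and may do any amount of computation concerning them. It learns about the weights in "rounds". In each round it chooses at most $P$ real polynomials in the weights, of degree at most $d$, and is told their signs. The choices may depend on earlier answers and on random bits. After $T$ rounds it names an intersection.

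**Theorem 10.** Suppose that a comparison algorithm for the matroids of Theorem 9 finds a maximum weight intersection with probability at least $1/2$, for each of the weight functions $w_0+\lambda w_1$ with $\lambda\in\Lambda$. Then

$$T\log(2Pd+1)\ \ge\ H-1 .$$

In particular, if $P$ and $d$ are at most $2^{(\log n)^{O(1)}}$, then $T\ge2^{\Omega(\sqrt{\log n})}$.

**Proof.** By averaging, the random bits can be fixed so that the algorithm succeeds for at least $2^{H-1}$ members of $\Lambda$.

Now let $\lambda$ be real. On the line $w_0+\lambda w_1$, each polynomial either vanishes identically or has at most $d$ roots. An interval on which all earlier answers are constant is therefore divided by the next round into at most $2Pd+1$ intervals with constant answers, counting single points as intervals. At the end there are at most $(2Pd+1)^T$ intervals, and the algorithm names one intersection on each. By Theorem 9A that intersection is correct for at most one member of $\Lambda$. Thus $(2Pd+1)^T\ge2^{H-1}$. ∎

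With polynomially many linear comparisons per round, the greedy algorithm for one matroid takes one round. A weightiest path in a graph of polynomial size without positive cycles takes $O(\log n)$ rounds, by repeated squaring. An unweighted intersection problem takes none, since it does not involve the weights. By Theorem 10, the weighted intersection problem for general matroids cannot be solved by polylogarithmically many phases, each consisting of polynomially many computations of these three kinds on linear combinations of the weights. The theorem does not cover algorithms that read the binary digits of the weights directly.

The matroids $M_h$ are the only part of the construction that goes beyond ordinary network flows. Whether a similar bound holds for representable matroids, or for bipartite matching, is left open.
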